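# The Optimal Query Complexity of Non-convex Finite-Sum Composition Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the non-convex composition of an average of $n$ outer functions with an average of $m$ inner maps. The standard assumptions involve five constants $B_F,L_F,B_G,L_G,L_f$. Liu, Liu and Tao reached $\mathbb E\|\nabla f\|^2\le\varepsilon$ with $O((n+m)^{4/5}/\varepsilon)$ queries. The best later bound we know is $O(n+m+\sqrt{n+m}\,(B_G^2L_F+B_FL_G)\Delta/\varepsilon)$, where $\Delta$ is the initial gap. We improve this bound and determine the optimal numbers of outer and inner queries in all of these parameters, up to absolute constants, under two conditions on $\varepsilon$ and $\Delta$. One algorithm attains both optima. At high accuracy, the chain-rule constant $B_G^2L_F+B_FL_G$ is replaced by at most $L_f$, the smoothness constant of the composite gradients. Estimating the inner value costs an additional term with three regimes. In one of them, no randomized method uses fewer inner queries, in order, than full gradient descent.

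## 1 Introduction

We consider the composition problem

$$
\min_{x\in\mathbb R^N}\ f(x)=F(G(x)),\qquad F=\frac1n\sum_{i=1}^nF_i,\qquad G=\frac1m\sum_{j=1}^mG_j,
\tag{1}
$$

with smooth $F_i:\mathbb R^M\to\mathbb R$ and $G_j:\mathbb R^N\to\mathbb R^M$. No convexity is assumed. Policy evaluation and stochastic neighbor embedding have this form [1, 2]. The goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$.

Let $B_F,B_G$ be the Lipschitz constants of the components, and let $L_F,L_G$ be their smoothness constants. Let $L_f$ be the Lipschitz constant of the composite gradients $\partial G_j(x)^{\mathsf T}\nabla F_i(G(x))$. Write

$$
a=B_G^2L_F,\qquad b=B_FL_G,\qquad B=B_FB_G,\qquad L=L_f .
$$

By the chain rule we may, and do, assume $L\le a+b$. The two sides can be far apart. For example, replacing $G_j$ by $AG_j$ and $F_i$ by $F_i\circ A^{-1}$ leaves $L$ unchanged, while an ill-conditioned matrix $A$ can make $a$ and $b$ arbitrarily large.

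The main theorem of Liu, Liu and Tao [1] gives query complexity $O((n+m)^{4/5}/\varepsilon)$, and their mini-batch version lowers the exponent to $2/3$. Recursive estimators later gave the exponent $1/2$ [5, 6]. If the constants are regarded as fixed, this exponent is optimal already for one finite sum [7]. The constants can, however, grow with $n$ and $m$, and two questions remain.

- Must both sums pay the chain-rule constant $a+b$?
- How many queries are needed because the value $G(x)$ has to be estimated?

| Algorithm | Query complexity |
|---|---|
| Full gradient descent | $O((n+m)L\Delta/\varepsilon)$ |
| SCVR [1] | $O((n+m)^{4/5}/\varepsilon)$ † |
| Mini-batch SCVR [1], VRSC-PG [4] | $O((n+m)^{2/3}/\varepsilon)$ † |
| Nested-SPIDER [6] | $O(\sqrt{n+m}/\varepsilon)$ † |
| SARAH-Compositional [5] | $O(\sqrt{n+m}\,(a+b)\Delta/\varepsilon)$ |
| **This paper** | $\Theta\big((\sqrt n\min\{a,L\}+\sqrt m\min\{b,L\}+H)\Delta/\varepsilon\big)$ |

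*Table 1. Total queries for $\varepsilon\le B^2/(n+m)$, omitting an additive $n+m$. The quantity $H$ is defined in (2). A dagger means that problem constants are suppressed.*

### 1.1 Results

Put $\bar n=\min\{n,B^2/\varepsilon\}$, $\bar m=\min\{m,B^2/\varepsilon\}$ and

$$
H=\min\Big\{mL,\ \ \sqrt m\,a,\ \ m^{3/4}(B_GL_FL_G)^{1/2}\varepsilon^{1/4}\Big\}.
\tag{2}
$$

We show that the optimal numbers of outer and inner queries have the orders

$$
Q_F^*=\bar n+\sqrt{\bar n}\,\min\{a,L\}\frac{\Delta}{\varepsilon},
\qquad
Q_G^*=m+\big(\sqrt{\bar m}\,\min\{b,L\}+H\big)\frac{\Delta}{\varepsilon}.
\tag{3}
$$

**Upper bound.** Algorithm 1 attains both counts, in $O(L\Delta/\varepsilon)$ iterations (Theorem 1 and Corollary 1). Its order is never worse than that of [5]. It can be better by a factor $\sqrt m$ than both [5] and gradient descent (Remark 1).

**Lower bound.** No randomized algorithm with dimension-independent budgets improves either count, even by spending more on the other oracle (Theorem 2). This holds when $\varepsilon$ is at most a small constant times $\min\{a,L\}\Delta$ and $L\Delta\le B^2$. Up to a factor $\sqrt2$, the latter condition says that $B$ is no smaller than the bound $\sqrt{2L\Delta}$ that smoothness gives for $\|\nabla f(x_0)\|$.

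### 1.2 Our Technique

- **Tracking the product.** We estimate $G(x)$ just accurately enough to perturb each composite gradient by $O(\sqrt\varepsilon)$. A step of length $\sqrt\varepsilon/L$ already changes that gradient by this much. The product can therefore be tracked with variance governed by $L$, however fast its two factors vary.
- **Separate schedules.** The two sums are refreshed with different periods. A factor that varies more slowly than the product is estimated by itself on a coarser time grid.
- **A locked chain.** For the term $H$, we modify a hard chain function so that each new descent direction is invisible unless the outer query contains a key. The key is a block of $G(x)$ and takes $\Omega(m)$ inner queries to learn. The modification vanishes to first order on the image of $G$, so it does not affect $L_f$.

### 1.3 Related work

Stochastic composition methods were analyzed in [2], and variance reduction was brought to them in [3, 1, 4]. The closest upper bounds are those of Yuan, Lian and Liu [5] and Zhang and Xiao [6]. We use the function class and oracle of [5].

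Our estimators build on SARAH [8], on SPIDER and its normalized steps [9], and on the nested reference points of [10]. Zhang and Xiao [11] used a first-order correction of the inner value in an SVRG estimator for prox-linear methods. The same device appears for gradients in [12]. Counting two oracles separately is familiar from gradient sliding [13].

The closest lower bound is that of Peng, Tang and Jia [7], who proved $\Omega(n+\sqrt nL\Delta/\varepsilon)$ for one sum of individually smooth functions. They spread each hidden direction over all components and use the chains and radial map of [14]. Our Lemmas 4–6 are a variant of their construction. We prove them here because our class also requires bounded gradients, which we obtain by localizing the noise as in [15]. To our knowledge, the locked chain of Lemma 7 and the characterization (3) are new.

## 2 Preliminaries

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm F}$ is the Frobenius norm. For a random element $Z$ of a Euclidean space, write $\operatorname{rms}(Z)=(\mathbb E\|Z\|^2)^{1/2}$. The symbols $O,\Omega,\Theta$ hide absolute constants only.

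All components are continuously differentiable and all parameters are positive. The following conditions hold for all indices and points.

**Assumption 1.** $\|\partial G_j(x)\|\le B_G$ and $\|\partial G_j(x)-\partial G_j(x')\|_{\rm F}\le L_G\|x-x'\|$.

**Assumption 2.** $\|\nabla F_i(y)\|\le B_F$ and $\|\nabla F_i(y)-\nabla F_i(y')\|\le L_F\|y-y'\|$.

**Assumption 3.** $\|\partial G_j(x)^{\mathsf T}\nabla F_i(G(x))-\partial G_j(x')^{\mathsf T}\nabla F_i(G(x'))\|\le L\|x-x'\|$.

**Assumption 4.** The starting point satisfies $f(x_0)-\inf f\le\Delta$.

In [1], Assumption 3 is printed with $G(x)$ in both terms, but the proofs there use the form above. It implies that $f$ is $L$-smooth. Hence $\|\nabla f(x_0)\|^2\le\min\{B^2,2L\Delta\}$. We assume throughout that $\varepsilon$ is at most this minimum, since otherwise $x_0$ is a solution.

**Definition 1.** An *outer query* $(i,y)$ returns $F_i(y)$ and $\nabla F_i(y)$. An *inner query* $(j,x)$ returns $G_j(x)$ and $\partial G_j(x)$. An algorithm chooses its queries, stopping time and output as measurable functions of a random seed and the past answers.

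A finite pair $(Q_F,Q_G)$ is *achievable* if some algorithm, on every instance of every dimension satisfying Assumptions 1–4, returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$ using at most $Q_F$ outer and $Q_G$ inner queries in expectation.

## 3 Variance reduction method with separate schedules for the non-convex composition problem

Set

$$
\tau=\sqrt\varepsilon/220,\qquad r=\tau/L,\qquad T=2\lceil L\Delta/\tau^2\rceil=O(L\Delta/\varepsilon).
$$

Each step $d_t=x_t-x_{t-1}$ will have length at most $r$. Every sample is drawn independently of all earlier ones.

**The value estimator.** Let

$$
K_1=\frac{\sqrt m\,L}{a},\qquad
K_2=\frac{m^{1/4}L}{(\tau B_GL_FL_G)^{1/2}},\qquad
K=\max\{1,\lfloor K_1\rfloor,\lfloor K_2\rfloor\}.
$$

When $K\mid t$, set $\tilde x=x_t$ and $y_t=G(x_t)$. Put $W_j=0$ if $K_1\ge K_2$, and $W_j=\partial G_j(\tilde x)$ otherwise. Let $W=\frac1m\sum_jW_j$. When $K\nmid t$, include each $j\in[m]$ in $\mathcal A_t$ independently with probability $1/K$, and set

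$$
y_t=y_{t-1}+Wd_t+\frac Km\sum_{j\in\mathcal A_t}\big(G_j(x_t)-G_j(x_{t-1})-W_jd_t\big).
\tag{4}
$$

**The array estimator.** The procedure $\mathrm{Track}_\beta$, with $\beta\in(0,\infty]$, follows the mean of a changing $p\times q$ array $\hat A(t)$ whose entries lie in a Euclidean space. Transpose the array if necessary so that $p\le q$. Put

$$
\sigma=\lceil\beta^2/\tau^2\rceil,\quad \bar p=\min\{p,\sigma\},\quad \bar q=\min\{q,\sigma\},\quad
k_1=\lceil\sqrt{\bar p}\,\rceil,\quad k_2=k_1\lceil\sqrt{\bar q}/k_1\rceil .
$$

Write $\hat A_{I,J}(t)$ for the average over $I\times J$. Sampling is uniform with replacement. The output $\Gamma_t$ is given by one of three updates.

1. If $k_2\mid t$, set $\Gamma_t=\hat A_{I,J}(t)$. Here $I=[p]$ if $p\le\sigma$, and otherwise $I$ consists of $\sigma$ sampled rows. Choose $J$ in the same way.
2. If $k_1\mid t$ and $k_2\nmid t$, set $\Gamma_t=\Gamma_{t-k_1}+\hat A_{I,J}(t)-\hat A_{I,J}(t-k_1)$, with $I=[p]$ and $k_1k_2$ sampled columns.
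3. Otherwise set $\Gamma_t=\Gamma_{t-1}+\hat A_{I,J}(t)-\hat A_{I,J}(t-1)$, with $k_1$ sampled rows and $k_1$ sampled columns.

Evaluating $\hat A_{I,J}$ counts as $|I|$ row accesses and $|J|$ column accesses. This is the correct cost for our arrays, because an average of products $\partial G_j^{\mathsf T}\nabla F_i$ over $I\times J$ is a product of two averages.

**Algorithm 1.** For $t=0,\dots,T-1$:

1. Compute $y_t$.
2. Compute $g_t$ by the applicable case below. Since $L\le a+b$, the cases are disjoint. Each use of Track is a separate copy that keeps its state.
   - **Case I: $a,b\ge L/2$.** Obtain $g_t$ from $\mathrm{Track}_B$ on the $n\times m$ array $\partial G_j(x_t)^{\mathsf T}\nabla F_i(y_t)$.
   - **Case II: $a<L/2$.** Let $k_0=\lfloor L/a\rfloor$. If $k_0\mid t$, advance by one step a copy of $\mathrm{Track}_B$ on the $n\times1$ array $B_G\nabla F_i(y_t)$. Let $\hat u_t$ be its latest output divided by $B_G$. Obtain $g_t$ from $\mathrm{Track}_B$ on the $1\times m$ array $\partial G_j(x_t)^{\mathsf T}\hat u_t$.
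   - **Case III: $b<L/2$.** Let $k_0=\lfloor L/b\rfloor$. If $k_0\mid t$, advance by one step a copy of $\mathrm{Track}_\infty$ on the $1\times m$ array $B_F\partial G_j(x_t)$, with the Frobenius norm. Let $\hat J_t$ be its latest output divided by $B_F$. Obtain $g_t$ from $\mathrm{Track}_B$ on the $n\times1$ array $\hat J_t^{\mathsf T}\nabla F_i(y_t)$.
3. Set $x_{t+1}=x_t-rg_t/\|g_t\|$, or $x_{t+1}=x_t$ if $g_t=0$.

**Output:** $\hat x$, uniform among the $T/2$ iterates with the smallest $\|g_t\|$.

The proofs for this section and the next are in Sections 5 and 6.

### 3.1 Upper bounds of the estimators

**Lemma 1.** For every $t$, we have $B_GL_F\operatorname{rms}(y_t-G(x_t))\le\tau$. Computing $y_0,\dots,y_{T-1}$ takes at most $m+8TH/L$ inner queries in expectation.

**Lemma 2.** Suppose that arrays $A(t),\hat A(t)$ and a number $\xi_t$ are determined before Track draws its samples at time $t$. Suppose also that

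$$
\|A_{ij}(t)\|\le\beta,\quad \|A_{ij}(t)-A_{ij}(t-1)\|\le\tau,\quad
\|\hat A_{ij}(t)-A_{ij}(t)\|\le\xi_t,\quad \operatorname{rms}(\xi_t)\le\kappa\tau .
$$

Then $\operatorname{rms}(\Gamma_t-A_{[p],[q]}(t))\le(3+6\kappa)\tau$. In $T'$ steps, Track makes $O(\bar p+T'\sqrt{\bar p})$ row accesses and $O(\bar q+T'\sqrt{\bar q})$ column accesses.

**Lemma 3.** In Algorithm 1, $\operatorname{rms}(g_t-\nabla f(x_t))\le63\tau$ for every $t$.

### 3.2 Convergence analysis

**Theorem 1.** Under Assumptions 1–4, the output of Algorithm 1 satisfies

$$
\big(\mathbb E\|\nabla f(\hat x)\|^2\big)^{1/2}\le\frac{2L\Delta}{\tau T}+217\tau\le\sqrt\varepsilon .
$$

The iteration count is that of gradient descent, with no factor depending on $n$, $m$, $a$ or $b$.

### 3.3 Query complexity analysis

**Corollary 1.** Algorithm 1 makes $O(Q_F^*)$ outer queries and $O(Q_G^*)$ inner queries in expectation.

**Remark 1.** Since $H\le\sqrt m\,a$, Corollary 1 implies the bound of [5]. The third entry of (2) gives the total

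$$
O\Big(n+m+\sqrt{n+m}\,\frac{L_f\Delta}{\varepsilon}+m^{3/4}\frac{(B_GL_FL_G)^{1/2}\Delta}{\varepsilon^{3/4}}\Big),
$$

whose leading term as $\varepsilon\to0$ involves only $L_f$ among the five constants.

For example, take $n=m$, $B_F=B_G=L_G=L_f=\Delta=1$, $L_F=\sqrt m$ and $\varepsilon\le m^{-2}$. The bounds for [5] and for gradient descent are both $O(m/\varepsilon)$, while ours is $O(\sqrt m/\varepsilon)$.

## 4 Hard instances for the non-convex composition problem

We take $x_0=0$. The instances have $S$ stages. The hidden data of stage $k$ are a uniformly random orthonormal system $u_{k,1},\dots,u_{k,q}\in\mathbb R^D$ and a uniformly random unit vector $w_k\in\mathbb R^D$. These systems and vectors are independent. Define the unit vector

$$
v_k=q^{-1/2}\sum_{j=1}^q u_{k,j}.
$$

**Definition 2.** Fix $\delta>0$ and call one of the two oracles *charged*. Attach to every query and every possible output *probes* $\pi_l,\pi_l'$, $l\in[S]$, in the unit ball of $\mathbb R^D$, by a rule independent of the hidden data. The query or output is *$k$-blind* if

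$$
\langle v_l,\pi_l\rangle<1/4\quad\text{and}\quad|\langle w_l,\pi_l'\rangle|<\delta\qquad\text{for all }l\ge k .
$$

A family of instances is *hiding* if, for each $k$, the answer to a $k$-blind query is a fixed measurable function of:

- the query and the data of stages $1,\dots,k-1$;
- if the query is charged, one vector $u_{k,j}$, with $j$ determined by the queried index.

### 4.1 Bounds of the hard functions

**Lemma 4.** Suppose that, on a hiding family, an algorithm makes in expectation at most $Q$ queries in total and at most $qS/256$ charged queries. If $D$ is large enough in terms of $Q,q,S,\delta$, then its output is $S$-blind with probability at least $1/2$.

On $\mathbb R^D$, define

$$
R(x)=\sqrt{1+\|x\|^2}-1,\qquad \rho(x)=\nabla R(x)=\frac{x}{\sqrt{1+\|x\|^2}} .
$$

The map $\rho$ is 1-Lipschitz and takes values in the open unit ball. Its second derivative is bounded independently of $D$.

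Fix a smooth nondecreasing function equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$, and let $\Psi$ be its square. Then $|\Psi'|\le C\sqrt\Psi$. Here and below, $C$ denotes a sufficiently large absolute constant.

For unit vectors $e_1,\dots,e_S$ and $x=(x_1,\dots,x_S)\in(\mathbb R^D)^S$, let $s_0=1$, $s_k=\langle e_k,\rho(x_k)\rangle$ and

$$
h(x)=\sum_{k=1}^S\big[R(x_k)-4\Psi(s_{k-1})(1+s_k)\big].
\tag{5}
$$

**Lemma 5.** We have $h(0)-\inf h\le8S$, $\|\nabla h\|\le C\sqrt S$ and $\|\nabla^2h\|\le C$. If $s_S<1/2$, then $\|\nabla h(x)\|\ge1/2$.

The first family splits $h$ into $q$ components. Take $e_k=v_k$, and put $p_k=\Psi(s_k)$, $P_k=\sum_{l=k}^Sp_l$ and $\omega_k=p_{k-1}(1-\Psi(P_k))$. Define

$$
h_j(x)=h(x)-4\sum_{k=1}^S\omega_k(x)\,\langle\sqrt q\,u_{k,j}-v_k,\rho(x_k)\rangle .
\tag{6}
$$

**Lemma 6.** We have $\frac1q\sum_jh_j=h$, $\|\nabla h_j\|\le C(\sqrt q+\sqrt S)$ and $\|\nabla^2h_j\|\le C\sqrt q$. Value and gradient queries to the $h_j$, regarded as charged, have the hiding property with probes $\pi_l=\rho(x_l)$ and $\pi_l'=0$.

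The second family is the locked chain. Take $q=m$, $e_k=w_k$, $0<\lambda\le1/8$ and $\delta=\lambda/\sqrt m$. Fix a smooth compactly supported function $\chi$ with $\chi(s)=s$ on $[-1,1]$. For $x,z\in(\mathbb R^D)^S$, define

$$
\mathcal G_j(x)=\Big(x,\ \big(\lambda\Psi(2s_{k-1})u_{k,j}\big)_{k=1}^S\Big),\qquad \mathcal G=\frac1m\sum_{j=1}^m\mathcal G_j,
\tag{7}
$$

$$
\mathcal F(x,z)=h(x)+4\delta\sum_{k=1}^S\Psi(s_{k-1})\Big[1-\Psi\big(\langle v_k,\rho(z_k/\delta)\rangle\big)\Big]\chi(s_k/\delta).
\tag{8}
$$

The block $z_k$ holds the key. Until it is aligned with $v_k$, the added term cancels the slope of $h$ in the direction $w_k$ on the region $|s_k|<\delta$.

**Lemma 7.** The locked chain has the following properties.

1. $\mathcal F(\mathcal G(x))=h(x)$ and $\partial\mathcal G_j(x)^{\mathsf T}\nabla\mathcal F(\mathcal G(x))=\nabla h(x)$ for all $j$ and $x$.
2. $\|\partial\mathcal G_j\|\le C$, and $\partial\mathcal G_j$ is $C\lambda$-Lipschitz in the Frobenius norm. Also $\|\nabla\mathcal F\|\le C\sqrt S$ and $\|\nabla^2\mathcal F\|\le C/\delta$.
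3. The family is hiding with the inner oracle charged. The probes are $\pi_l'=\rho(x_l)$, together with $\pi_l=\rho(z_l/\delta)$ for outer queries and $\pi_l=0$ otherwise.

### 4.2 Query complexity analysis

**Theorem 2.** There is an absolute constant $C_0$ with the following property. If $C_0\varepsilon\le\min\{a,L\}\Delta$ and $L\Delta\le B^2$, then for all $n,m\ge1$ every achievable pair satisfies

$$
Q_F=\Omega(Q_F^*)\qquad\text{and}\qquad Q_G=\Omega(Q_G^*).
$$

**Remark 2.** If also $a\ge\sqrt mL$ and $B_GL_FL_G\sqrt\varepsilon\ge\sqrt mL^2$, then $H=mL$. Full gradient descent then has optimal inner query complexity. This holds even when $n=1$ and all $m$ composite gradients coincide, as they do in Lemma 7. In particular, no bound $O(m+m^\gamma L_f\Delta/\varepsilon)$ with $\gamma<1$ holds with an absolute constant.

## 5 Bound analysis for the non-convex composition problem

### 5.1 The bound of the estimated inner function

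**Proof of Lemma 1.** The error is zero when $K\mid t$, so suppose $K\ge2$. Let $Z_j=G_j(x_t)-G_j(x_{t-1})-W_jd_t$. By (4), the increment of the error is

$$
\frac1m\sum_{j=1}^m\big(K\mathbf 1_{j\in\mathcal A_t}-1\big)Z_j .
$$

Given the past, it has mean zero and second moment at most $(K/m)\max_j\|Z_j\|^2$. Fewer than $K$ of these orthogonal increments accumulate between snapshots.

If $K_1\ge K_2$, then $K\le K_1$ and $\|Z_j\|\le B_Gr$. Therefore

$$
B_G^2L_F^2\,\mathbb E\|y_t-G(x_t)\|^2\le a^2K^2r^2/m\le\tau^2 .
$$

Otherwise $K\le K_2$. The segment $[x_{t-1},x_t]$ lies within distance $Kr$ of $\tilde x$, so $\|Z_j\|\le L_GKr^2$. Therefore

$$
B_G^2L_F^2\,\mathbb E\|y_t-G(x_t)\|^2\le (B_GL_FL_G)^2K^4r^4/m\le\tau^2 .
$$

A snapshot costs $m$ queries and a sampled index costs at most three. The expected total is at most $m+4Tm/K$. Since $K\ge\frac12\max\{1,K_1,K_2\}$ and $\tau\le\sqrt\varepsilon$, we have $m/K\le2H/L$. ∎

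### 5.2 The bound of the estimated gradient

**Proof of Lemma 2.** If the entries of a fixed array have norm at most $Z$, its average over $I\times J$ has variance at most

$$
Z^2\big(1/|I|+1/|J|\big).
\tag{9}
$$

A term is omitted when the corresponding index set is used in full. This follows by conditioning on $I$ and applying the law of total variance.

Follow the recursion backwards from time $t$. It passes through fewer than $k_1$ updates of type 3, fewer than $k_2/k_1$ of type 2, and one of type 1. The full averages telescope, so $\Gamma_t-\hat A_{[p],[q]}(t)$ is the sum of the sampling errors of these updates. They occur at distinct deterministic times and have conditional mean zero. Hence they are orthogonal.

Apply (9) conditionally and then take expectations.

- For type 1, take $Z=\beta+\xi_t$. The second moment is at most $2(\beta+\kappa\tau)^2/\sigma\le2(1+\kappa)^2\tau^2$. If $\beta=\infty$, there is no sampling error.
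- For type 2, take $Z=k_1\tau+\xi_t+\xi_{t-k_1}$. The second moment is at most $(1+2\kappa)^2\tau^2k_1/k_2$.
- For type 3, take $Z=\tau+\xi_t+\xi_{t-1}$. The second moment is at most $2(1+2\kappa)^2\tau^2/k_1$.

The total is at most $5(1+2\kappa)^2\tau^2$. Replacing the mean of $\hat A$ by that of $A$ adds at most $\kappa\tau$ to the rms error. Finally, $\sqrt5(1+2\kappa)+\kappa\le3+6\kappa$.

For the cost, note that $\sqrt{\bar p}\le k_1\le2\sqrt{\bar p}$ and $\sqrt{\bar q}\le k_2\le3\sqrt{\bar q}$.

- There are at most $1+T'/k_2$ updates of type 1. Each makes $\bar p$ row and $\bar q$ column accesses.
- If $p>\sigma$, then $k_1=k_2$ and type 2 never occurs. Otherwise there are at most $T'/k_1$ such updates, each with $2\bar p$ row and $2k_1k_2$ column accesses.
- Each update of type 3 makes $2k_1$ accesses of either kind.

Summing gives the stated counts. ∎

**Proof of Lemma 3.** Let $\eta_t=B_GL_F\|y_t-G(x_t)\|$. By Lemma 1, $\operatorname{rms}(\eta_t)\le\tau$.

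For the copy of Track that produces $g_t$, take $A_{ij}(t)=\partial G_j(x_t)^{\mathsf T}\nabla F_i(G(x_t))$, averaged over $i$ in Case II and over $j$ in Case III. The mean of this array is $\nabla f(x_t)$. Its entries have norm at most $B$, and by Assumption 3 they change by at most $Lr=\tau$ per step. It remains to verify the hypothesis of Lemma 2 with $\kappa\le10$.

*Case I.* Take $\xi_t=\eta_t$, so that $\kappa=1$.

*Case II.* The vectors $B_G\nabla F_i(G(x_t))$ have norm at most $B$ and change by at most $ak_0r\le\tau$ in $k_0$ steps. They differ from $B_G\nabla F_i(y_t)$ by at most $\eta_t$. Lemma 2 bounds the rms error of the auxiliary copy by $9\tau$ at multiples of $k_0$. Holding its output fixed in between adds at most $\tau$. Thus $\xi_t=B_G\|\hat u_t-\nabla F(G(x_t))\|$ works with $\kappa=10$.

*Case III.* The matrices $B_F\partial G_j(x_t)$ change by at most $bk_0r\le\tau$ in Frobenius norm in $k_0$ steps. Lemma 2 with $\kappa=0$ bounds the auxiliary error by $3\tau$, and the delay again adds at most $\tau$. Thus $\xi_t=B_F\|\hat J_t-\partial G(x_t)\|_{\rm F}+\eta_t$ works with $\kappa=5$. ∎

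### 5.3 The bound of the revealed information

**Proof of Lemma 4.** Run the algorithm against a simulated oracle that starts in stage 1. In stage $k$, it answers with the fixed function of Definition 2, whether or not the query is blind. Each charged query reveals one vector $u_{k,j}$. After $\lceil q/64\rceil$ charged queries, all data of stage $k$ are revealed and the next stage begins. Stop when the algorithm halts, when stage $S$ ends, or when a further query would exceed $8Q$ in total.

Consider a query or output proposed in stage $k$, and condition on the seed and everything revealed. Its probes are then fixed. By induction on the revelations, the unrevealed vectors of each system are uniformly distributed orthonormal vectors in the complement of its revealed ones. The vectors $w_l$ with $l\ge k$ remain uniform.

Fewer than $q/64$ vectors of stage $k$ have been revealed, so their contribution to $v_k$ has norm less than $1/8$. For $l\ge k$, the unrevealed part of $v_l$ has norm at most one and is rotation invariant in a subspace of dimension at least $D-q$. Its inner product with $\pi_l$ therefore has second moment at most $1/(D-q)$. The same bound holds for $\langle w_l,\pi_l'\rangle$.

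By Chebyshev's inequality and a union bound, the probability that some proposed point is not blind for its stage is at most

$$
\frac{(8Q+1)S(64+\delta^{-2})}{D-q}.
$$

For large $D$, this is at most $1/8$. Outside this event, the true and simulated runs agree until the simulation stops.

By Markov's inequality, the true run makes more than $8Q$ queries with probability at most $1/8$. It makes at least $qS/64$ charged queries with probability at most $1/4$. With probability at least $1/2$, none of these three events occurs. The output is then produced in some stage $k\le S$ and is $k$-blind, hence $S$-blind. ∎

### 5.4 The bounds of the hard functions

**Proof of Lemma 5.** We have $h(0)=-4$ and $h\ge-8S$. Each summand of (5) has bounded first and second derivatives, and each block occurs in at most two summands. This gives the derivative bounds.

Suppose $s_S<1/2$, and let $k$ be the first index with $s:=s_k<1/2$. Then $\Psi(s_{k-1})=1$. Write $\rho=\rho(x_k)$ and $\alpha=(1+\|x_k\|^2)^{-1/2}$, so that $\|\rho\|^2=1-\alpha^2$. The $k$-th block of $\nabla h$ is

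$$
g=\rho-\gamma\alpha(e_k-s\rho),\qquad \gamma=4+4\Psi'(s)(1+s_{k+1})\ge4,
$$

where the second term of $\gamma$ is absent if $k=S$.

If $\gamma\alpha\ge2$, then $s\in[-1,1/2]$ gives

$$
\langle g,e_k\rangle\le s-2(1-s^2)\le-1 .
$$

If $\gamma\alpha<2$, then $\alpha<1/2$ and

$$
\langle g,\rho\rangle=1-\alpha^2-\gamma\alpha^3s\ge1-2\alpha^2\ge1/2 .
$$

In both cases $\|g\|\ge1/2$. ∎

**Proof of Lemma 6.** The average of $\sqrt q\,u_{k,j}$ over $j$ is $v_k$, so the average of the $h_j$ is $h$.

Fix $x$ and a unit direction $d=(d_1,\dots,d_S)$. Let primes denote derivatives along $d$. The function $p_0$ is constant, and for $l\ge1$,

$$
|p_l'|\le C\sqrt{p_l}\,\|d_l\|,\qquad |p_l''|\le C\|d_l\|^2 .
$$

If $P_k>1/2$, then $\omega_k$ vanishes near $x$. The remaining indices, if any, form an interval $\{k_*,\dots,S\}$, and $\sum_{l\ge k_*-1}p_l\le3/2$. By the Cauchy–Schwarz inequality,

$$
\sum_{l\ge k_*-1}\big(p_l+|p_l'|+|p_l''|\big)\le C .
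$$

Hence, for $k\ge k_*$, we have $|P_k'|+|P_k''|\le C$ and

$$
|\omega_k|+|\omega_k'|+|\omega_k''|\le C\big(p_{k-1}+|p_{k-1}'|+|p_{k-1}''|\big).
$$

The sum of these quantities over $k$ is bounded by an absolute constant. The inner products in (6) and their first two derivatives are at most $C\sqrt q$ in absolute value. So $h_j-h$ has gradient and Hessian of norm at most $C\sqrt q$, and Lemma 5 gives the stated bounds.

Near a $k$-blind point, $p_l=0$ for $l\ge k$. Thus $\omega_k=p_{k-1}$, and $\omega_l=0$ for $l>k$. The terms of $h_j$ with index below $k$ involve only earlier stages. The remaining terms sum to

$$
\sum_{l\ge k}R(x_l)-4p_{k-1}\big(1+\sqrt q\,\langle u_{k,j},\rho(x_k)\rangle\big).
$$

The value and gradient therefore have the form required by Definition 2. ∎

**Proof of Lemma 7.** (1) We have $\mathcal G(x)=(x,z)$ with $z_k=\delta\Psi(2s_{k-1})v_k$. Consider the $k$-th added term of (8) at this point.

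If $s_{k-1}\le1/4$, then $\Psi(s_{k-1})=\Psi'(s_{k-1})=0$. If $s_{k-1}>1/4$, then $z_k=\delta v_k$ and $\langle v_k,\rho(z_k/\delta)\rangle=1/\sqrt2>1/2$, so the bracket vanishes in a neighborhood. In both cases the term has zero value and zero gradient.

Hence $\mathcal F(\mathcal G(x))=h(x)$ and $\nabla\mathcal F(\mathcal G(x))=(\nabla h(x),0)$. The first block of $\partial\mathcal G_j$ is the identity, which proves the claim.

(2) The first key block of $\mathcal G_j$ is constant. For $k\ge2$, the $k$-th key block depends only on $x_{k-1}$. Its Jacobian is $\lambda u_{k,j}$ times a row vector that is bounded by $C$ and is $C$-Lipschitz in $x_{k-1}$. These Jacobians occupy distinct block rows and block columns, which gives both bounds on $\partial\mathcal G_j$.

Each added term in (8) is $4\delta$ times a product of three factors. The derivatives of order $i=0,1,2$ of each factor are at most $C\delta^{-i}$. So the term has gradient at most $C$ and Hessian at most $C/\delta$. Each block occurs in at most two terms, and the bounds on $\mathcal F$ follow.

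(3) Near a $k$-blind query, $|s_l|<\delta\le1/8$ for all $l\ge k$. For an inner query, the key blocks with index above $k$ vanish. The other blocks involve only earlier stages and $u_{k,j}$.

For an outer query, all terms with a factor $\Psi(s_l)$, $l\ge k$, vanish. The $k$-th bracket equals one and $\delta\chi(s_k/\delta)=s_k$. So the terms of $\mathcal F$ with index at least $k$ sum to

$$
\sum_{l\ge k}R(x_l)-4\Psi(s_{k-1}).
$$

The answer to the outer query therefore involves earlier stages only. ∎

## 6 Proof of convergence and complexity analyses

### 6.1 The upper bound

**Proof of Theorem 1.** Let $Z_t=\|g_t-\nabla f(x_t)\|$. Since $f$ is $L$-smooth,

$$
f(x_{t+1})\le f(x_t)-r\|g_t\|+rZ_t+Lr^2/2 .
$$

Summing over $t$ gives, on every sample path,

$$
\frac1T\sum_{t<T}\|g_t\|\le\frac{L\Delta}{\tau T}+\frac\tau2+\frac1T\sum_{t<T}Z_t .
$$

Let $\hat t$ be the selected index. At least $T/2$ of the norms $\|g_t\|$ are no smaller than $\|g_{\hat t}\|$, so $\|g_{\hat t}\|$ is at most twice the left side. By Lemma 3,

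$$
\operatorname{rms}(g_{\hat t})\le\frac{2L\Delta}{\tau T}+127\tau,\qquad
\mathbb EZ_{\hat t}^2\le\frac2T\sum_{t<T}\mathbb EZ_t^2\le(90\tau)^2 .
$$

The triangle inequality gives the first inequality of the theorem. By the choice of $T$, its right side is at most $218\tau\le\sqrt\varepsilon$. ∎

**Proof of Corollary 1.** By Lemma 1, the value estimator costs $O(m+H\Delta/\varepsilon)$ inner queries. For $\mathrm{Track}_B$ we have $\sigma=O(B^2/\varepsilon)$. An access to an index $i$ costs one outer query, and an access to an index $j$ costs one inner query. Using the stored factors $\hat u_t$ and $\hat J_t$ is free. We apply Lemma 2 to each copy of Track.

*Outer queries.* In Cases I and III the count is $O(\bar n+T\sqrt{\bar n})$, and $L\le2\min\{a,L\}$. In Case II only the auxiliary copy makes outer queries. It runs for $O(1+a\Delta/\varepsilon)$ steps, and $a=\min\{a,L\}$. In every case the count is $O(Q_F^*)$.

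*Remaining inner queries.* In Cases I and II the count is $O(\bar m+T\sqrt{\bar m})$, and $L\le2\min\{b,L\}$. In Case III it is $O(m+\sqrt m\,b\Delta/\varepsilon)$, with $b=\min\{b,L\}$. This suffices if $\bar m=m$.

Suppose finally that we are in Case III and $m>B^2/\varepsilon$. Then $a>L/2>b$, and the third entry of (2) equals

$$
\sqrt{mab}\,(m\varepsilon/B^2)^{1/4}\ge\sqrt m\,b .
$$

The other two entries are also at least $\sqrt m\,b$. Hence $\sqrt m\,b\le H$, and the count is again $O(Q_G^*)$. ∎

### 6.2 The lower bound

**Proof of Theorem 2.** Put $\mu=4\sqrt\varepsilon$. We use the following consequence of Lemma 4.

> $(*)$ Suppose a hiding family satisfies Assumptions 1–4 for all large $D$, and $\|\nabla f\|\ge2\mu/5$ at every $S$-blind output. Then the charged budget of every achievable pair exceeds $qS/256$.

Indeed, otherwise Lemma 4 with $Q=Q_F+Q_G$ gives $\mathbb E\|\nabla f(\hat x)\|^2\ge\frac12(2\mu/5)^2>\varepsilon$ on average over the family.

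Fix one constant $C\ge1$ valid in Lemmas 5–7. We then choose $c$ small and $C_1,C_2$ large in terms of $C$, and choose $C_0$ last.

**Step 1: the square-root terms.** Let $(\nu,\ell)$ be either $(n,\min\{a,L\})$ or $(m,\min\{b,L\})$. Set

$$
q=\min\{\nu,\lfloor cB^2/\varepsilon\rfloor\},\qquad
\theta=\frac{C_1\mu\sqrt q}{\ell},\qquad
S=\Big\lfloor\frac{\Delta}{8\mu\theta}\Big\rfloor=\Big\lfloor\frac{\ell\Delta}{128C_1\varepsilon\sqrt q}\Big\rfloor .
$$

The hypotheses give $B^2/\varepsilon\ge C_0$. Hence $q\ge1$ and $q=\Theta(\min\{\nu,B^2/\varepsilon\})$.

Suppose $S\ge1$. Repeat each function $\mu\theta h_j(x/\theta)$ exactly $\lfloor\nu/q\rfloor$ times, and multiply it by $\nu/(q\lfloor\nu/q\rfloor)\le2$. Add zero functions to obtain $\phi_1,\dots,\phi_\nu$. Their average is $\mu\theta h(x/\theta)$, whose gap is at most $8S\mu\theta\le\Delta$. By Lemma 6,

$$
\|\nabla^2\phi_i\|\le2C\mu\sqrt q/\theta\le\ell,\qquad
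\|\nabla\phi_i\|\le2C\mu(\sqrt q+\sqrt S)\le B .
$$

The last inequality uses $\mu^2q\le16cB^2$ and $\mu^2S\le L\Delta/(8C_1)\le B^2/(8C_1)$.

Embed these functions in (1) as follows.

- For the outer bound, take $G_j(x)=B_Gx$ and $F_i(y)=\phi_i(y/B_G)$.
- For the inner bound, take $G_j(x)=\phi_j(x)/B_F$ and $F_i(y)=B_Fy$, with $M=1$.

Assumptions 1–4 hold by the choice of $\ell$. The uncharged oracle does not depend on the hidden data. By Lemmas 5 and 6 and $(*)$, the charged budget is $\Omega(qS)=\Omega(\sqrt q\,\ell\Delta/\varepsilon)$.

If $S=0$, then $\sqrt q\,\ell\Delta/\varepsilon=O(q)$, and the same bound follows from Step 2.

**Step 2: the additive terms.** Let $\ell=\min\{a,L\}$, $\theta=4\mu/\ell$ and $S=1$. Use the probes $\pi_1=\rho(x/\theta)$ and $\pi_1'=0$ for an output $x$, and zero probes for queries.

For the outer bound, take $q$ as in Step 1 with $\nu=n$. Repeat the padding and the outer embedding with $h_j$ replaced by

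$$
2R(x)-\sqrt q\,\langle u_{1,j},x\rangle .
$$

The resulting $\phi_i$ are $\ell$-smooth and have gradients of norm at most $6\mu\sqrt q\le B$. Since $2R(x)-\langle v_1,x\rangle\ge-2$, the gap is at most $2\mu\theta=128\varepsilon/\ell\le\Delta$. Each answer involves at most one $u_{1,j}$. At a blind output,

$$
\|\nabla f(x)\|\ge\mu\langle v_1,v_1-2\rho(x/\theta)\rangle>\mu/2 .
$$

Thus $(*)$ gives $Q_F=\Omega(\bar n)$.

For the inner bound, take $q=m$ and

$$
G_j(x)=B_G(x-\theta\sqrt m\,u_{1,j}),\qquad F_i(y)=\mu\theta R\big(y/(B_G\theta)\big).
$$

Then $f(x)=\mu\theta R(x/\theta-v_1)$. Assumptions 1–4 follow from $\mu\le B$, $\mu/\theta\le\ell$ and $\mu\theta\le\Delta$. The family is hiding with the inner oracle charged.

The map $\rho$ is 1-Lipschitz and $\langle v_1,\rho(v_1)\rangle=1/\sqrt2$. A blind output therefore has $\|x/\theta-v_1\|>1/\sqrt2-1/4$, and so

$$
\|\nabla f(x)\|=\mu\|\rho(x/\theta-v_1)\|>2\mu/5 .
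$$

Thus $(*)$ gives $Q_G=\Omega(m)$.

**Step 3: the term $H$.** Set

$$
\theta=\frac{C_2\mu m}{H},\qquad
\lambda=\min\Big\{\frac18,\frac{L_G\theta}{B_G}\Big\},\qquad
S=\Big\lfloor\frac{\Delta}{8\mu\theta}\Big\rfloor=\Big\lfloor\frac{H\Delta}{128C_2m\varepsilon}\Big\rfloor .
$$

If $S=0$, then $H\Delta/\varepsilon=O(m)$ and Step 2 suffices. Otherwise, rescale the locked chain:

$$
G_j(x)=\frac{B_G\theta}{C}\,\mathcal G_j(x/\theta),\qquad
F_i(y)=\mu\theta\,\mathcal F\Big(\frac{Cy}{B_G\theta}\Big).
$$

The three entries of (2) give, respectively,

$$
\theta\ge\frac{C_2\mu}{L},\qquad
\theta\ge\frac{C_2\mu\sqrt m}{a},\qquad
\theta^2\ge\frac{C_2^2\mu\sqrt m}{B_GL_FL_G}.
\tag{10}
$$

We verify the assumptions using Lemma 7.

*Assumption 1.* We have $\|\partial G_j\|\le B_G$, and $\partial G_j$ has Frobenius Lipschitz constant at most $B_G\lambda/\theta\le L_G$.

*Assumption 2.* The first inequality in (10) gives $\mu^2S\le L\Delta/(8C_2)\le B^2/(8C_2)$. Hence $\|\nabla F_i\|\le C^2\mu\sqrt S/B_G\le B_F$. The other two inequalities in (10) give

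$$
\|\nabla^2F_i\|\le\frac{C^3\mu\sqrt m}{B_G^2\theta\lambda}
=C^3\max\Big\{\frac{8\mu\sqrt m}{B_G^2\theta},\ \frac{\mu\sqrt m}{B_GL_G\theta^2}\Big\}\le L_F .
$$

*Assumption 3.* Every composite gradient equals $\mu\nabla h(x/\theta)$, which has Lipschitz constant at most $C\mu/\theta\le L$.

*Assumption 4.* We have $f(x)=\mu\theta h(x/\theta)$, whose gap is at most $8S\mu\theta\le\Delta$.

An $S$-blind output has $s_S<\delta<1/2$, so $\|\nabla f\|\ge\mu/2$ there by Lemma 5. Now $(*)$ gives $Q_G>mS/256=\Omega(H\Delta/\varepsilon)$.

Every term of (3) is thus a lower bound up to an absolute constant, and so are the two sums. ∎

## 7 Conclusions

Under the conditions of Theorem 2, formula (3) gives the optimal outer and inner query complexities of problem (1), and Algorithm 1 attains both. Each sum pays the smaller of its own curvature constant and $L_f$. Estimating the inner value adds $H\Delta/\varepsilon$ queries. This term is of lower order as $\varepsilon\to0$, but for an ill-conditioned composition it can equal the inner cost of full gradient descent.

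The lower bound uses large dimensions and the condition $L\Delta\le B^2$. The upper bound needs neither, and we do not claim that it is tight without them.
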